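# A SUBSPACE CONJUGATE GRADIENT ALGORITHM WITHOUT LINE SEARCH: FINITE TERMINATION AND OPTIMAL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace conjugate gradient methods minimize a quadratic model that contains an unknown curvature. This curvature is usually guessed, and a line search repairs the guess. We replace the guess by a closed formula that uses two gradients, one step and a constant $\ell$. On a strictly convex quadratic in $n$ variables whose Hessian eigenvalues are below $\ell$, the resulting iteration needs no line search, is never more than one step behind linear conjugate gradients, and terminates in at most $n+1$ steps. For convex functions whose gradient has a Lipschitz constant below $\ell$, we add a safeguard that is inactive on such quadratics. With $N$ evaluations the error is then at most $(1+o(1))\ell\|x_0-x^*\|^2/N^2$, and the leading constant is best possible in high dimension. A restarted version has optimal order under quadratic growth without knowing the growth modulus, and converges $(n+1)$-step superlinearly at a nondegenerate minimizer. All results assume exact arithmetic.

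**Keywords.** subspace; conjugate gradient method; finite termination; optimal complexity; unconstrained optimization.

**AMS subject classifications.** 65K05; 90C06; 90C25.

## 1. Introduction

We study the problem

$$\min\ f(x):\ x\in\mathbb{R}^n, \tag{1.1}$$

where $f$ is smooth and $n$ is too large for a matrix to be stored. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k. \tag{1.2}$$

With exact line searches, the classical choices of $a_k$ minimize a strictly convex quadratic in at most $n$ steps [11]. Locating each line minimizer costs at least one trial point.

Subspace methods were introduced to weaken this dependence on the line search. Yuan and Stoer [19] minimize a quadratic model on $\operatorname{span}\{g_{k+1},s_k\}$. The secant equation $B_{k+1}s_k=y_k$ determines this model except for the number

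$$\varrho_k=g_{k+1}^{\mathrm T}B_{k+1}g_{k+1}. \tag{1.3}$$

One of their estimates replaces an unknown squared cosine by its mean value $1/2$. Dai and Kou [5] use a Barzilai–Borwein estimate. Chen and Yang [4] apply the mean value estimate on $\operatorname{span}\{g_{k+1},s_k,y_k\}$, and follow it with a Wolfe line search and Andrei's correction [2]. To our knowledge, termination without line search has been proved for such methods only when $n=2$; see [5, 14].

With additional information, termination in every dimension is known. The methods of Dixon [7], Nazareth [15], and Ansari-Önnestam and Forsgren [3] carry auxiliary vectors. The symmetric rank-one (SR1) method stores a matrix [17, Section 6.2]. The heavy-ball method of Goujaud, Taylor and Dieuleveut [10] needs the optimal value $f^*$.

A second goal is to combine the efficiency of CG on quadratics with optimal complexity on convex functions. Karimi and Vavasis [12] achieve this, up to constant factors, by switching between CG and Nesterov's method. Their algorithm uses two evaluations per CG step and up to five per iteration. Its optimal linear rate requires the strong convexity modulus, and $n$-step quadratic convergence is conjectured for a variant.

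In this paper we determine the missing curvature and remove the line search. An *evaluation* means computing $f$ and $\nabla f$ at one point. Given a strict upper bound $\ell$ on the Lipschitz constant of $\nabla f$, we prove the following.

* On strictly convex quadratics, a memoryless recurrence of the form (1.2), with one gradient per step, satisfies $f(x_{k+1})\le f(x_k^{\mathrm{CG}})$. It coincides with full-memory SR1 with unit steps (Theorems 3.1 and 3.2).
* The delay of one step is unavoidable for deterministic gradient-span methods. After the first three steps, no other value of $\varrho_k$ guarantees termination with this delay (Theorem 3.3).
* A safeguarded version retains these iterates on quadratics and has the optimal leading constant on smooth convex functions (Theorem 3.4).
* A restarted version also retains them. It adapts to an unknown quadratic growth modulus and is $(n+1)$-step superlinear at a nondegenerate minimizer (Theorems 3.5 and 3.6).

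The main observation is that, on a quadratic with Hessian $A$, CG in the inner product $u^{\mathrm T}(\ell I-A)^{-1}v$ has coefficients that can be read off from gradients already evaluated.

Several ingredients are borrowed. This resolvent weight and the associated Krylov approximations occur in the Radau–Lanczos method of Frommer, Lund, Schweitzer and Szyld [9], which uses products with $A$. Monitoring CG by an estimate sequence comes from [12]; see also [20] on acceleration from a given history. Our fallback step is a variant, due to Park and Ryu [18], of the optimized gradient method [13]. The restart rule follows an idea of Alamo, Krupa and Limon [1].

Section 2 derives the algorithms and Section 3 analyses them. Section 4 gives an example, and Section 5 concludes.

## 2. The subspace conjugate gradient algorithm

Let $B_{k+1}$ be symmetric with $B_{k+1}s_k=y_k$, and consider the model $g_{k+1}^{\mathrm T}s+\frac12s^{\mathrm T}B_{k+1}s$. A step $s_{k+1}=\alpha_{k+1}d_{k+1}$ with $\alpha_{k+1}\ne0$ is stationary for this model on $\operatorname{span}\{g_{k+1},s_k\}$ if and only if

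$$y_k^{\mathrm T}s_{k+1}=-g_{k+1}^{\mathrm T}s_k, \tag{2.1}$$

$$\varrho_k=\frac{\|g_{k+1}\|^2}{\alpha_{k+1}}+a_k\,g_{k+1}^{\mathrm T}y_k. \tag{2.2}$$

Equation (2.1) is the Dai–Liao conjugacy condition [6] with parameter one. We use it to determine the step length. The direction is fixed by the new condition

$$g_k^{\mathrm T}d_{k+1}=\ell\,g_{k+1}^{\mathrm T}s_k. \tag{2.3}$$

Solving (2.3) and (2.1) gives

$$\boxed{\ a_k=\frac{g_{k+1}^{\mathrm T}(g_k+\ell s_k)}{g_k^{\mathrm T}s_k},\qquad \alpha_{k+1}=-\frac{g_{k+1}^{\mathrm T}s_k}{y_k^{\mathrm T}d_{k+1}}.\ } \tag{2.4}$$

The corresponding curvature is given by (2.2).

**Algorithm 2.1 (Basic recurrence)**

Step 0. Choose $x_0$ and $\ell\neq0$. Set $d_0=-g_0$, $\alpha_0=1/\ell$ and $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. Set $x_{k+1}=x_k+\alpha_kd_k$ and evaluate $g_{k+1}$.

Step 3. Compute $a_k$, $d_{k+1}$ and $\alpha_{k+1}$ from (2.4) and (1.2). Increase $k$ by one and go to Step 1.

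For general convex functions we add a safeguard. A run of Algorithm 2.1 is called a *cycle*, and it is monitored in *stages*. Let $w_0,w_1,\dots$ be the points of a stage, and put $h_i=\nabla f(w_i)$ and $t_i=i(i+1)/2$. Starting from $v_0=w_0$ and $\psi_0=0$, define

$$v_i=v_{i-1}-\frac i\ell h_i,\qquad \psi_i=\psi_{i-1}+i\big[f(w_i)+h_i^{\mathrm T}(v_{i-1}-w_i)\big]-\frac{i^2}{2\ell}\|h_i\|^2. \tag{2.5}$$

The procedures below stop whenever they meet a zero gradient.

**Subalgorithm 2.2 (A stage of length $N$)**

Step 0. Let $w_0$ be the latest iterate of the current cycle.

Step 1. For $i=1,\dots,N$, let $w_i$ be the next iterate of the cycle, and accept it if

$$f(w_i)<f(w_{i-1})\quad\text{and}\quad\psi_i>t_if(w_i). \tag{2.6}$$

Go to Step 2 if (2.6) fails. Go there without computing $w_i$ if a denominator in (2.4) vanishes or the cycle has already made $n+1$ steps. If all $N$ points are accepted, return $w_N$ and keep the cycle.

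Step 2. End the cycle, and let $\hat w$ be its iterate of least function value, including a rejected iterate if there is one.

Step 3. For the failed index $i$ and all later indices up to $N$, use in (2.5) the point

$$w_i=\frac{i-1}{i+1}\Big(w_{i-1}-\frac{h_{i-1}}\ell\Big)+\frac2{i+1}v_{i-1}. \tag{2.7}$$

Step 4. Return the better of $\hat w$ and $w_N-h_N/\ell$, and start a new cycle there.

REMARK 2.1. If $w_i$ and $w_{i+1}$ both come from (2.7), eliminating $v_i$ gives

$$w_{i+1}-w_i=-\frac{2i+1}{(i+2)\ell}h_i+\frac{i-1}{i+2}\Big[(w_i-w_{i-1})-\frac{h_i-h_{i-1}}\ell\Big].$$

Thus the fallback is a three-term recurrence in the subspace used in [4].

**Algorithm 2.3 (Restarted method)**

Step 0. Start a cycle at $\bar x_0=x_0$. Set $N_0=N_1=1$ and $j=0$.

Step 1. Run a stage of length $N_j$, with one shortcut. Suppose that in its Step 2

$$\|\nabla f(\hat w)\|\le2^{-E}\|\nabla f(\bar x_0)\|, \tag{2.8}$$

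where $E$ is the total number of evaluations so far. Then start a new cycle at $\hat w$ and begin the stage again from there.

Step 2. Let $\bar x_{j+1}$ be the returned point and $\Delta_j=f(\bar x_j)-f(\bar x_{j+1})$.

Step 3. If $j\ge1$, set $N_{j+1}=2N_j$ when $\Delta_j>\Delta_{j-1}/2$, and $N_{j+1}=N_j$ otherwise. Increase $j$ by one and go to Step 1.

## 3. Convergence analysis

### 3.1. Quadratic functions

ASSUMPTION 3.1. *The function $f$ is quadratic with Hessian $A\succ0$, and $g_0\ne0$.*

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$. Put

$$K_0=\{0\},\qquad K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\},\qquad m=\dim K_n.$$

The linear CG iterate $x_k^{\mathrm{CG}}$ minimizes $f$ on $x_0+K_k$, and it first equals the minimizer $x^*$ at $k=m$. The symbol $\perp$ always denotes Euclidean orthogonality.

For $\ell\notin[\lambda_{\min},\lambda_{\max}]$, define

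$$C=\ell I-A,\qquad\langle u,v\rangle=u^{\mathrm T}C^{-1}v,\qquad\nu_k=\langle g_k,g_k\rangle.$$

This form is positive or negative definite, $A$ is self-adjoint with respect to it, and

$$u^{\mathrm T}v=\ell\langle u,v\rangle-\langle u,Av\rangle. \tag{3.1}$$

THEOREM 3.1. *Let Assumption 3.1 hold, and let $\ell\ne0$ lie outside $[\lambda_{\min},\lambda_{\max}]$. Then Algorithm 2.1 is well defined and stops at $x_{m+1}=x^*$. For $1\le k\le m$,*

$$\operatorname{span}\{g_1,\dots,g_k\}=\operatorname{span}\{s_1,\dots,s_k\}=CK_k,\qquad g_{k+1}\perp K_k, \tag{3.2}$$

$$g_k^{\mathrm T}s_{k-1}=-\nu_k,\qquad\langle g_k,g_i\rangle=0\quad(1\le i<k). \tag{3.3}$$

*Proof.* The first step gives $g_1=Cg_0/\ell$, so the Krylov spaces of $g_1$ are $CK_k$. From $x_1$, run linear CG with respect to $\langle\cdot,\cdot\rangle$:

$$d_1=-g_1,\qquad\alpha_k=\frac{\nu_k}{\langle d_k,Ad_k\rangle},\qquad d_{k+1}=-g_{k+1}+\frac{\nu_{k+1}}{\nu_k}d_k. \tag{3.4}$$

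The sign of the form cancels in these quotients. We show that this sequence satisfies (2.4).

By the standard properties of CG [11], the gradients $g_1,\dots,g_m$ are nonzero and mutually orthogonal in this form, the directions are conjugate, and $g_{m+1}=0$. Moreover, the first $k$ gradients and the first $k$ directions both span $CK_k$. Since $g_{k+1}^{\mathrm T}u=\langle g_{k+1},Cu\rangle$, (3.2) follows.

We also have $1/\alpha_k\in[\lambda_{\min},\lambda_{\max}]$ for $k\ge1$. Indeed, take the sign that makes the form positive. Orthogonality gives $\langle d_k,d_k\rangle\ge\langle g_k,g_k\rangle$, and conjugacy gives $\langle d_k,Ad_k\rangle\le\langle g_k,Ag_k\rangle$. In particular, $1/\alpha_k\neq\ell$.

Now apply (3.1) for $k\ge1$:

$$\begin{aligned}
g_{k+1}^{\mathrm T}s_k&=-\langle g_{k+1},y_k\rangle=-\nu_{k+1},\\
g_k^{\mathrm T}d_k&=-\ell\nu_k+\langle d_k,Ad_k\rangle=\nu_k(1/\alpha_k-\ell),\\
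g_{k+1}^{\mathrm T}g_k&=\langle g_{k+1},Ad_k\rangle=\nu_{k+1}/\alpha_k.
\end{aligned} \tag{3.5}$$

The last line uses $A(g_k+d_k)\in CK_k$. The identity $g_{k+1}^{\mathrm T}s_k=-\nu_{k+1}$ also holds for $k=0$, because $s_0=-C^{-1}g_1$. This proves (3.3).

For $k\geq1$, (3.5) gives

$$\frac{g_{k+1}^{\mathrm T}(g_k+\ell s_k)}{g_k^{\mathrm T}s_k}=\frac{\nu_{k+1}(1/\alpha_k-\ell)}{\alpha_k\nu_k(1/\alpha_k-\ell)}=\frac{\nu_{k+1}}{\alpha_k\nu_k}.$$

For $k=0$ the quotient on the left is zero. Hence the directions (3.4) are those of Algorithm 2.1, and (2.3) holds. Finally, (2.3) and (3.5) give, for $0\le k<m$,

$$y_k^{\mathrm T}d_{k+1}=\nu_{k+1}(1/\alpha_{k+1}-\ell)+\ell\nu_{k+1}=\nu_{k+1}/\alpha_{k+1}\ne0.$$

So the step lengths agree as well. ∎

REMARK 3.1. Every negative $\ell$ is admissible in Theorem 3.1. Finite termination therefore needs no knowledge of $A$, provided one accepts an uphill first step.

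The next theorem identifies the curvature (2.2) as the largest value consistent with the bound $\ell$ and with *all* past gradients.

THEOREM 3.2. *Let Assumption 3.1 hold, let $\ell>\lambda_{\max}$, and let $0\le k\le m$. Among the symmetric matrices $B\preceq\ell I$ with $Bs_i=y_i$ for all $i<k$, there is a greatest one, $B_k$. It is the SR1 matrix generated from $B_0=\ell I$, and $x_{k+1}=x_k-B_k^{-1}g_k$. Moreover, $f(x_{k+1})<f(x_k)$ and*

$$f(x_{k+1}^{\mathrm{CG}})\le f(x_{k+1})\le f(x_k^{\mathrm{CG}})-\frac1{2\ell}\|\nabla f(x_k^{\mathrm{CG}})\|^2. \tag{3.6}$$

*Proof.* By (3.2), the steps $s_0,\dots,s_{k-1}$ span $K_k$. The secant equations therefore say that $B=A$ on $K_k$.

Let $P_k$ be the projector onto $K_k$ that is orthogonal for the inner product $u^{\mathrm T}Cv$. The matrix $B_k=\ell I-CP_k$ is symmetric and satisfies the constraints. Let $B$ be any matrix satisfying them. Then $D=\ell I-B$ is positive semidefinite and equals $C$ on $K_k$. Writing $w=P_kw+r$, we have $r^{\mathrm T}DP_kw=0$, and hence

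$$w^{\mathrm T}Dw\ge(P_kw)^{\mathrm T}CP_kw=w^{\mathrm T}CP_kw.$$

Thus $B\preceq B_k$. In particular, $B_k\succeq A\succ0$.

For $k<m$, put $p=(I-P_k)s_k\neq0$. Then $Cp=B_ks_k-y_k$ and

$$B_{k+1}=B_k-\frac{Cp\,(Cp)^{\mathrm T}}{s_k^{\mathrm T}Cp},$$

which is the SR1 update.

The equation $B_ks_k=-g_k$ is clear for $k=0$. For $k\ge1$, (3.2) gives $g_k+\ell s_k=Cu$ with $u\in K_k$. Then $g_{k+1}=C(u-s_k)$, so $g_{k+1}\perp K_k$ means that $P_ks_k=u$. Consequently $B_ks_k=\ell s_k-Cu=-g_k$.

It follows that $x_{k+1}$ minimizes

$$M(x)=f(x_k)+g_k^{\mathrm T}(x-x_k)+\tfrac12(x-x_k)^{\mathrm T}B_k(x-x_k).$$

Since $M\ge f$, we have $f(x_{k+1})\le\min M<f(x_k)$. On $x_0+K_k$, the functions $M$ and $f$ have the same values and gradients. Evaluating $M$ at $x_k^{\mathrm{CG}}-\nabla f(x_k^{\mathrm{CG}})/\ell$ and using $B_k\preceq\ell I$ gives the upper bound in (3.6). The lower bound holds because $x_{k+1}\in x_0+K_{k+1}$. ∎

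We next show that neither the delay nor the formula can be changed. For $0\le k<m$, let $\mathcal Q_k$ be the set of strictly convex quadratics with Hessian $\prec\ell I$ that share their values and gradients with $f$ on $x_0+K_k$ and have Krylov dimension $k+1$. On every member of $\mathcal Q_k$, Algorithm 2.1 generates the same $x_0,\dots,x_{k+1}$ and reaches the minimizer in the following step.

THEOREM 3.3. *Let Assumption 3.1 hold, let $\ell>\lambda_{\max}$, and let $0\le k<m$.*

*(i) No deterministic first-order method with $x_i\in x_0+\operatorname{span}\{g_0,\dots,g_{i-1}\}$, evaluating only at its iterates, minimizes every member of $\mathcal Q_k$ in $k+1$ steps.*

*(ii) Let $k\ge3$, and let $x_0,\dots,x_{k+1}$ be generated by Algorithm 2.1. Let $x'=x_k+s'$, where*

$$s'\in\operatorname{span}\{g_k,s_{k-1}\},\qquad y_{k-1}^{\mathrm T}s'=-g_k^{\mathrm T}s_{k-1}.$$

*If every $q\in\mathcal Q_k$ has its minimizer in $x'+\operatorname{span}\{\nabla q(x'),s'\}$, then $x'=x_{k+1}$.*

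*Proof.* Let $\Pi$ be the Euclidean projector onto $K_{k+1}$, and let $e\in K_{k+1}$ be a unit vector with $e\perp K_k$. Set

$$A_\tau=\Pi A\Pi+\tau ee^{\mathrm T}+\tfrac\ell2(I-\Pi).$$

For small $|\tau|$ we have $0\prec A_\tau\prec\ell I$, and $A_\tau=A$ on $K_k$. Hence $A_\tau$ is the Hessian of some $q_\tau\in\mathcal Q_k$.

The minimizers $x_\tau^*\in x_0+K_{k+1}$ are distinct. Indeed, if two coincided, then $e^{\mathrm T}(x_\tau^*-x_0)=0$. The point $x_\tau^*$ would lie in $x_0+K_k$ and minimize $f$, contrary to $k<m$.

A method as in (i) has $x_0,\dots,x_k\in x_0+K_k$. It therefore chooses the same $x_{k+1}$ for all $\tau$, which proves (i).

For (ii), we first note that

$$p\in\operatorname{span}\{g_k,s_{k-1}\},\quad Ap\perp K_k\quad\Longrightarrow\quad p=0. \tag{3.7}$$

This holds because $p=Cu$ with $u\in K_k$ by (3.2), and $AC\succ0$.

By hypothesis, $x_\tau^*-x'=-\alpha g'+\beta s'$, where $g'=\nabla q_\tau(x')$ and $\alpha,\beta$ depend on $\tau$. There are two cases.

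*Case I.* $\alpha=0$ for all small $\tau$. The difference $p$ of two minimizers is then a nonzero multiple of $s'$. For $u\in K_k$, the number $u^{\mathrm T}A(x_\tau^*-x_0)=-u^{\mathrm T}g_0$ is independent of $\tau$. Thus $Ap\perp K_k$, contradicting (3.7).

*Case II.* $\alpha\ne0$ for some $\tau$. The vector $g'=g_k+A_\tau s'$ lies in the span of $g_k$, $A_\tau g_k$ and $g_{k-1}$. By (3.2), $g'\perp K_{k-2}$. Multiplying the hypothesis by $A_\tau$ gives

$$\alpha A_\tau g'=(1+\beta)g'-\beta g_k,$$

so also $g'\perp AK_{k-2}$. Since $k\ge3$, we obtain $g'\perp K_{k-1}$. The condition on $s'$ gives $g'\perp s_{k-1}$, and hence $g'\perp K_k$. As $g_{k+1}\perp K_k$ too, we have $A(s'-s_k)\perp K_k$. Now (3.7) yields $s'=s_k$. ∎

### 3.2. Convex functions

Let $X^*$ be the set of minimizers and $\Omega=\{x:f(x)\le f(x_0)\}$.

ASSUMPTION 3.2. *The function $f$ is convex, $X^*\neq\emptyset$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with a constant $L<\ell$.*

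We use the following standard consequences [16, Theorem 2.1.5], valid for all $x$ and $w$:

$$\frac{\|\nabla f(x)-\nabla f(w)\|^2}{2\ell}\le f(x)-f(w)-\nabla f(w)^{\mathrm T}(x-w)\le\frac\ell2\|x-w\|^2. \tag{3.8}$$

Completing the square in (2.5) shows by induction that

$$\frac\ell2\|x-w_0\|^2+\sum_{r=1}^ir\big[f(w_r)+h_r^{\mathrm T}(x-w_r)\big]=\psi_i+\frac\ell2\|x-v_i\|^2. \tag{3.9}$$

LEMMA 3.1. *Let Assumption 3.1 hold with $\ell>\lambda_{\max}$. For a stage that begins at any iterate of Algorithm 2.1, (2.6) holds at every later iterate other than $x^*$. Hence Subalgorithm 2.2 and Algorithm 2.3 generate the iterates of Algorithm 2.1.*

*Proof.* Let $w_r=x_{p+r}$ and $\sigma_r=\nu_{p+r}>0$. By (3.2), (3.3) and convexity,

$$h_r^{\mathrm T}(w_0-w_r)=\sigma_r,\qquad f(w_{r-1})-f(w_r)\ge\sigma_r.$$

This gives the first test. By (3.1) and (3.3), $\|\sum_rrh_r\|^2\le\ell\sum_rr^2\sigma_r$. Put $x=w_0$ in (3.9) and sum by parts to obtain

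$$\psi_i-t_if(w_i)\ge\sum_{r=1}^i\Big(t_{r-1}+r-\frac{r^2}2\Big)\sigma_r=\frac12\sum_{r=1}^ir\sigma_r>0.\qquad∎$$

THEOREM 3.4. *Let Assumption 3.2 hold. A stage of length $N$ uses at most $N+2$ evaluations besides the one at $w_0$, and returns a point $w^+$ with*

$$f(w^+)-f(x)\le\frac{\ell\|w_0-x\|^2}{N(N+1)}\qquad\text{for all }x\in\mathbb R^n. \tag{3.10}$$

*Proof.* The evaluations are made at $w_1,\dots,w_N$, at one rejected point at most, and possibly at $w_N-h_N/\ell$.

We claim that

$$\psi_i\ge t_i\Big(f(w_i)-\frac{\|h_i\|^2}{2\ell}\Big). \tag{3.11}$$

This holds for $i=0$ and at accepted points. Suppose that it holds for $i-1$ and that $w_i$ is given by (2.7). By (3.8),

$$f(w_{i-1})-\frac{\|h_{i-1}\|^2}{2\ell}\ge f(w_i)+h_i^{\mathrm T}\Big(w_{i-1}-\frac{h_{i-1}}\ell-w_i\Big)+\frac{\|h_i\|^2}{2\ell}.$$

Insert this into (2.5). The linear terms in $h_i$ cancel by (2.7), leaving

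$$\psi_i\ge t_if(w_i)+\frac{t_{i-1}-i^2}{2\ell}\|h_i\|^2.$$

Since $t_{i-1}+t_i=i^2$, this is (3.11).

If the stage returns from Step 1, then $t_Nf(w^+)\le\psi_N$ by (2.6). Otherwise the same inequality follows from (3.11) and (3.8). Finally, (3.9) and convexity give $\psi_N\le t_Nf(x)+\frac\ell2\|x-w_0\|^2$. ∎

REMARK 3.2. Drori [8] proved that, for $n\ge N+1$, every deterministic method using $N$ evaluations has worst-case error at least $(1-o(1))L\|x_0-x^*\|^2/N^2$ on convex functions with $L$-Lipschitz gradient. Since $L$ may be arbitrarily close to $\ell$, the leading constant in (3.10) cannot be reduced.

THEOREM 3.5. *Let Assumption 3.2 hold, and let $0<\varepsilon<\delta_0=f(x_0)-f^*$. Let $T$ be the number of evaluations that Algorithm 2.3 makes before it meets a point with $f-f^*\le\varepsilon$. The following bounds hold with absolute constants.*

*(i) If $\operatorname{dist}(x,X^*)\le R$ on $\Omega$, then $T=O\big(\sqrt{\ell R^2/\varepsilon}\big)$.*

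*(ii) If $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\mu>0$, then $T=O\big(\sqrt{\ell/\mu}\,\log(2\delta_0/\varepsilon)\big)$.*

*Proof.* Put $\delta_j=f(\bar x_j)-f^*$, and consider only stages with $\delta_j>\varepsilon$. Define

$$r_j=\sup\{\operatorname{dist}(x,X^*):f(x)\le f(\bar x_j)\},\qquad\chi_j=\ell r_j^2/\delta_j.$$

The last attempt at a completed stage $j$ starts from a point $w_0$ with $f(w_0)\le f(\bar x_j)$. Let $x^*$ be the minimizer nearest to $w_0$. Taking $x=w_0+\theta(x^*-w_0)$ in (3.10) gives

$$\Delta_j/\delta_j\ge\theta-\theta^2\chi_j/N_j^2\qquad(0\le\theta\le1). \tag{3.12}$$

In particular, $\delta_j$ is nonincreasing. Hence $\chi_j\le\chi$, where $\chi=\ell R^2/\varepsilon$ in case (i) and $\chi=2\ell/\mu$ in case (ii). By (3.8), $\chi\ge2$.

We first bound the stage lengths. If $N_j^2\ge3\chi_j$, then $\theta=1$ gives $\delta_{j+1}\le\delta_j/3$, so that $\Delta_{j+1}\le\delta_{j+1}\le\Delta_j/2$. Therefore

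$$N_i>N_{i-1}\quad\Longrightarrow\quad N_i^2\le16N_{i-2}^2<48\chi_{i-2}. \tag{3.13}$$

Thus $N_j^2\le48\chi$ throughout. The choice $\theta=N_j^2/(48\chi)$ in (3.12) now yields

$$\Delta_j\ge\frac{N_j^2}{50\chi}\,\delta_j. \tag{3.14}$$

Next we count the stages of a given length $N$. Let $i$ be the first one. If $j\ge i$ and stage $j+1$ still has length $N$, then $\Delta_j\le2^{i-j}\Delta_i\le2^{i-j}\delta_i$. By (3.14), the number of such stages is at most

$$2+\log_2\frac{50\chi}{N^2}+\log_2\frac{\delta_i}\varepsilon. \tag{3.15}$$

In case (ii), use $\delta_i\le\delta_0$. In case (i), we have $\delta_i/\varepsilon\le48\chi/N^2$. For $N\geq2$ this follows from (3.13) and $\delta_i\le\delta_{i-2}\le\ell R^2/\chi_{i-2}$. For $N=1$ it follows from $\delta_0\le\ell R^2/2$.

Each attempt costs at most $3N$ evaluations. Summing over the powers of two with $N^2\le48\chi$ gives

$$\sum N=O(\sqrt\chi),\qquad\sum N\log_2\frac{50\chi}{N^2}=O(\sqrt\chi).$$

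Together with (3.15), this proves both bounds for the attempts that are not abandoned by the shortcut.

It remains to count the abandoned attempts. Suppose that (2.8) holds and $f(\hat w)-f^*>\varepsilon$. Convexity gives $f(\hat w)-f^*\le\|\nabla f(\hat w)\|\operatorname{dist}(\hat w,X^*)$. In case (i), $\|g_0\|\le\ell R$, so $\varepsilon<2^{-E}\ell R^2$. In case (ii), $\|g_0\|^2\le2\ell\delta_0$, so

$$\varepsilon<\frac2\mu\|\nabla f(\hat w)\|^2\le4^{1-E}\,\frac{\ell\delta_0}\mu.$$

All abandoned attempts therefore lie within the first $\log_2\chi$ evaluations in case (i), and the first $\frac12\log_2(2\chi\delta_0/\varepsilon)$ in case (ii). These numbers are within the stated bounds. ∎

The algorithm uses neither $R$ nor $\mu$. Both orders match the dimension-independent lower bounds for smooth convex and strongly convex minimization [16, Section 2.1]. Our last theorem shows that the fallback steps eventually disappear.

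THEOREM 3.6. *Let Assumption 3.2 hold, and let $f$ be twice differentiable at a minimizer $x^*$ with $\nabla^2f(x^*)\succ0$. If Algorithm 2.3 does not stop, the starting points $c_1,c_2,\dots$ of its cycles satisfy*

$$\lim_{i\to\infty}\frac{\|c_{i+1}-x^*\|}{\|c_i-x^*\|}=0. \tag{3.16}$$

*For all large $i$, at most $n+1$ evaluations lead from $c_i$ to $c_{i+1}$, and no step (2.7) is taken.*

*Proof.* By convexity, $x^*$ is the only minimizer and $\Omega$ is compact. Hence the growth condition of Theorem 3.5(ii) holds. So the $N_j$ are bounded, and (3.14) holds for every completed stage. Either infinitely many stages are completed, or (2.8) holds infinitely often. The values at successive accepted and returned points and cycle starts do not increase, so in both cases $c_i\to x^*$.

Put $\eta_i=\|c_i-x^*\|$ and $A=\nabla^2f(x^*)$, so that $0\prec A\prec\ell I$. The functions

$$F_i(z)=\frac{f(x^*+\eta_iz)-f^*}{\eta_i^2}$$

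converge with their gradients to $Q(z)=\frac12z^{\mathrm T}Az$, uniformly on bounded sets. The recurrence (2.4) and the tests (2.6) are invariant under this rescaling.

Every subsequence has a further subsequence along which $(c_i-x^*)/\eta_i$ tends to a unit vector $z_0$. Run Algorithm 2.1 on $Q$ from $z_0$. By Theorem 3.1 it reaches zero in $m+1\le n+1$ steps, and no denominator vanishes. By Lemma 3.1, its first $m$ steps pass the strict tests (2.6) for each of the finitely many possible starting indices of a stage.

By continuity, for large $i$ in this subsequence, the first $m$ steps of cycle $i$ are accepted, and its next iterate lies within $o(\eta_i)$ of $x^*$. The best iterate $\hat w_i$ of that cycle therefore satisfies

$$f(c_{i+1})-f^*\le f(\hat w_i)-f^*=o(\eta_i^2). \tag{3.17}$$

As the original subsequence was arbitrary, (3.17) holds along the whole sequence. Quadratic growth then gives (3.16).

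Since the $N_j$ are bounded, the evaluation count at the end of cycle $i$ is $E=O(i)$. By (3.16), $\eta_i^{1/i}\to0$. By (3.17) and (3.8), $\|\nabla f(\hat w_i)\|=o(\eta_i)$. Thus (2.8) holds for all large $i$, and then $c_{i+1}=\hat w_i$. ∎

## 4. A numerical example

Let $n=3$, let $A$ be tridiagonal with diagonal entries $2$ and off-diagonal entries $-1$, and let $f(x)=\frac12x^{\mathrm T}Ax-e_1^{\mathrm T}x$. Take $x_0=0$ and $\ell=4$. Table 4.1 lists the run of Algorithm 2.1 in rational arithmetic.

| $k$ | $x_k$ | $a_{k-1}$ | $\alpha_k$ | $f(x_k)-f^*$ | $f(x_k^{\mathrm{CG}})-f^*$ |
|---|---|---|---|---|---|
| 0 | $(0,0,0)$ | – | $1/4$ | $3/8$ | $3/8$ |
| 1 | $(1/4,0,0)$ | $0$ | $2/3$ | $3/16$ | $1/8$ |
| 2 | $(7/12,1/6,0)$ | $1/2$ | $3/4$ | $1/16$ | $1/24$ |
| 3 | $(17/24,5/12,1/8)$ | $2/3$ | $1/2$ | $1/96$ | $0$ |
| 4 | $(3/4,1/2,1/4)$ | – | – | $0$ | $0$ |

TABLE 4.1. *Termination in $n+1$ steps without line search.*

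The two error columns interlace, as (3.6) predicts. This example only illustrates the formulas, and we report no floating-point experiments.

## 5. Conclusion

On strictly convex quadratics, the missing curvature of the subspace model need not be guessed. Given a strict upper bound $\ell$ on the eigenvalues, formula (2.4) recovers the largest curvature consistent with the whole history from the latest step alone. The resulting method stays within one step of linear CG without a line search.

For smooth convex functions, a single safeguarded stage has the optimal leading constant. The restarted method gives up that constant, but adapts to quadratic growth and converges $(n+1)$-step superlinearly at a nondegenerate minimizer.

The convex results require $\ell>L$. Also, (2.4) extracts curvature from $g_{k+1}^{\mathrm T}s_k$, which is small when $\ell$ is a loose bound, so the recurrence may be sensitive to rounding errors. Its behaviour in finite precision remains to be studied.
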